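\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Av}{\mathsf A}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\title{Near-Optimal Operator Complexity for Warm-Start Sampling from Non-smooth Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

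\begin{document}
\maketitle

\begin{abstract}
We study how many products with $K$ and $K^*$ are needed to sample from $\pi(x)\propto e^{-F(x)-G(Kx)}$ on $\R^d$. The functions $F$ and $G$ are convex and known, and computations that do not apply the operator are free. We assume that $G$ is Lipschitz, that $F$ is the sum of a Lipschitz and a smooth convex function, and that $\pi$ has Poincar\'e constant at most $1/m$. Let $M^2=(L_{\nabla F}d+L^2)/m$, where $L$ is the total Lipschitz constant of the non-smooth terms. For strongly convex $F$, the standard bound for subgradient Langevin methods is of order $M^2$ products per sample. We show that, from a warm start, $N$ nearly uncorrelated samples can be drawn with $\min\{d,(NM)^{2/3}\}$ products in total, up to a factor that is subpolynomial in the problem parameters and the inverse accuracy. We prove a matching worst-case lower bound when $M^2\ge2d$ and $K$ has at least $d$ rows. If $F$ is $m$-strongly convex and $N\ge\sqrt d$, no warm start is needed. The main tool is a regularity theorem: convolving a log-concave density along a few random directions makes its potential smooth to any fixed order, in all directions, at typical points.
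\end{abstract}

\noindent\textbf{Keywords.} Non-smooth sampling, matrix-vector complexity, log-concave measures, Hamiltonian Monte Carlo, Bayesian inverse problems.

\noindent\textbf{MSC codes.} 65C05, 65C40, 68Q17, 60B20.

\section{Introduction}

We consider probability densities on $\R^d$ of the form
\begin{equation}\label{eq:target}
\pi(x)\propto e^{-U(x)},\qquad U(x)=F(x)+G(Kx),
\end{equation}
where $K:\R^d\to\R^{d'}$ is linear. We normalize $\|K\|\le1$, absorbing a known bound on the norm into $G$, and work under the following conditions.

\begin{ass}\label{ass:main}\
\begin{enumerate}
\item $F=F_0+F_1$ with $F_0,F_1$ convex, $F_0$ being $L_F$-Lipschitz and $F_1$ having an $L_{\nabla F}$-Lipschitz gradient. Either term may vanish.
\item $G$ is convex and $L_G$-Lipschitz.
\item $e^{-U}$ is integrable, and $m\Var_\pi(f)\le\E_\pi|\nabla f|^2$ for some $m>0$ and all smooth $f$.
\end{enumerate}
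\end{ass}

The third condition holds if $F$ is $m$-strongly convex. We set
\begin{equation}\label{eq:M}
L=L_F+L_G,\qquad M^2=\frac{L_{\nabla F}\,d+L^2}{m}.
\end{equation}

Posteriors with total variation or other analysis-sparsity priors have this form. Habring, Holler and Pock \cite{HHP} introduced two Langevin schemes for \eqref{eq:target} whose iterations apply $K$ and $K^*$ once each. For smooth, strongly convex $F$, they reach Wasserstein error $\epsilon/\sqrt m$ in about $M^2\epsilon^{-2}$ iterations. Two questions are raised at the end of that work. One is how to obtain many samples from a single chain. The other is whether sampling admits a speed-up like the one that primal-dual methods \cite{CP} give in optimization, where they use $G$ and $K$ separately.

We ask how large such a speed-up can be, for any algorithm and any number of samples. An algorithm in our model knows $F$, $G$ and the constants in Assumption~\ref{ass:main}. It learns about $K$ through adaptively chosen \emph{products} $x\mapsto Kx$ and $z\mapsto K^*z$. We count products in the worst case. All other computation, including integration and random number generation, is exact and free. The model thus contains every method built from subgradients, proximal maps or sampling oracles of $F$ and of $G$. The output is required to have the following property.

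\begin{definition}\label{def:sample}
A finite random sequence in $\R^d$ is an \emph{$\epsilon$-sample} if its joint law is within total variation distance $\epsilon$ of that of a sequence $(X_i)$ such that every $X_i$ has law $\pi$ and
\[
|\Cov(f(X_i),g(X_j))|\le\epsilon^{|i-j|}\sqrt{\Var_\pi(f)\Var_\pi(g)}\qquad\text{for all }f,g\in L^2(\pi)\text{ and all }i,j.
\]
\end{definition}

For $\epsilon\le1/2$, every empirical mean along the sequence $(X_i)$ has at most three times the variance that it has for independent draws.

Our main result is that, for $M^2\ge2d$ and $d'\ge d$, extending one draw from $\pi$ by $N$ further samples costs
\[
\min\{d,(NM)^{2/3}\}
\]
products in the worst case, up to a subpolynomial factor. For $N=1$ this is at most the cube root of the Langevin bound. The cost also grows sublinearly in $N$.

The algorithm first applies $K$ to about $r$ Gaussian vectors. It can then integrate $e^{-U}$ over any translate of their span with one more product. This gives access to the gradient of the potential of $\pi$ convolved along these directions. Although $r$ may be much smaller than $d$, we prove that the new potential is smooth in \emph{all} directions, at the length scale $\sqrt r/M$. Hamiltonian dynamics can therefore be simulated with steps of almost that length. The total cost is about $r+NM/\sqrt r$, which is smallest for $r\approx(NM)^{2/3}$.

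\section{Related Works}

The analysis in \cite{HHP} builds on \cite{DMM}, and ergodicity of subgradient Langevin schemes was later established in \cite{FH}. For the Moreau--Yosida algorithm, which needs the proximal map of $G\circ K$, a nearly linear dependence on the inverse accuracy is proved in \cite{XZ}. The direct Langevin analogue of the primal-dual iteration is studied in \cite{BEKW}, where it is shown to be biased at any fixed ratio of the step sizes.

Polylogarithmic dependence on the accuracy is achieved by the proximal sampler \cite{LST}. With the implementations of \cite{GLL,FYC}, it takes about $(L^2+L_{\nabla F}\sqrt d)/m$ evaluations in the strongly convex case. The composite sampler of \cite{LC} assumes a sampling oracle for the whole non-smooth term, here $G\circ K$. A kinetic chain on the epigraph of the potential is used for warm-start sampling in \cite{LPST}. The closest model to ours is that of Sun \cite{Sun}, who also accesses $K$ only through products. He obtains a warm-start bound of order at least $dL/\sqrt m$, using only values and proximal maps of the two functions. Much better dependence on $d$ is known for smooth potentials \cite{YGC}. With free computation between queries, it is subpolynomial for well-conditioned ones \cite{OAI}. These smooth results require a global bound on the Hessian.

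If $U$ is quadratic, integrating out a random subspace replaces the Hessian by a Schur complement. Our Hessian estimate then corresponds to the familiar one behind Nystr\"om preconditioning \cite{FTU}. The cube root of a trace also appears in the complexity of quadratic minimization \cite{AL,LZXYF}. Gaussian smoothing through an auxiliary variable underlies \cite{LST} and split Gibbs sampling \cite{VPD}. There the noise has full rank, and the smoothed potential is either expensive to evaluate or changes the target. Our lower bound belongs to the line of matrix-vector lower bounds based on Gaussian conditioning \cite{SER,BHSW,CDLLN}.

The contributions of this paper are as follows.
\begin{itemize}
\item We bound the derivatives of every fixed order of a log-concave potential after convolution along random directions (Theorem~\ref{thm:smooth}). The bounds hold at typical points and depend on the size of the original gradient. Only crude polynomial bounds on the original higher derivatives are needed.
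\item Under Assumption~\ref{ass:main}, we sample from a warm start with $(NM)^{2/3}$ products, up to a subpolynomial factor (Theorem~\ref{thm:upper}). For $m$-strongly convex $F$ and no warm start, $N$ is replaced by $N+\sqrt d$ (Corollary~\ref{cor:cold}).
\item For $M^2\ge2d$ and $d'\ge d$, we prove a matching lower bound, already for quadratic $F$ and an $\ell^1$ penalty (Theorem~\ref{thm:lower}). We also exhibit a regime where methods that see only values and subgradients of $G\circ K$ are polynomially slower (Proposition~\ref{prop:first}).
\end{itemize}
Table~\ref{tab} gives a comparison. When $L^2/m\ge d$, none of the earlier bounds listed there improves on reading $K$ with $d$ products. In the scaling $M^2\asymp d\asymp d'$, typical of imaging models, we need $d^{1/3+o(1)}$ products for one new sample.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Setting & Products for $N$ samples\\
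\midrule
Prox-sub, Grad-sub \cite{HHP} & $F$ smooth, strongly convex & $NM^2$\\
Proximal sampler \cite{FYC} & strongly convex & $N(L^2+L_{\nabla F}\sqrt d)/m$\\
Theorem~\ref{thm:upper} & warm start & $(NM)^{2/3}$\\
Corollary~\ref{cor:cold} & $F$ strongly convex & $((N+\sqrt d)M)^{2/3}$\\
Theorem~\ref{thm:lower} (lower bound) & $M^2\ge2d$, $d'\ge d$ & $\min\{d,(NM)^{2/3}\}$\\
\bottomrule
\end{tabular}
\caption{Bounds at fixed accuracy, up to subpolynomial factors. The first two rows count $N$ independent runs, and the first measures error in Wasserstein distance. The other rows use Definition~\ref{def:sample}.}\label{tab}
\end{table}

The results have three limitations. They count products and make no claim about running time, since our algorithm evaluates high-dimensional log-concave integrals between products. The samples are decorrelated in the sense of Definition~\ref{def:sample}, which is weaker than closeness of their joint law to a product measure. Finally, without a warm start the bounds match only for $N\gtrsim\sqrt d$.

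\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:smooth} proves the regularity theorem, and Section~\ref{sec:alg} turns it into a sampler. Lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:concl} concludes. Three auxiliary proofs are deferred to Appendix~\ref{app}.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $|T|$ for the Euclidean norm of a vector, matrix or tensor and $\|T\|$ for the operator norm of a matrix. A tensor of order $p\ge2$ is regarded as a $d\times d^{p-1}$ matrix, with the first index labelling the rows. For a matrix-valued function, $\nabla T=[\partial_1T,\dots,\partial_dT]$ has the same number of rows as $T$. We write $\|\cdot\|_q$ for $L^q$ norms of random variables and $L^2_0$ for the mean-zero functions in $L^2$.

We use the following standard facts; see \cite{BGL} for the second and third.
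\begin{itemize}
\item Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem).
\item If $V$ is $\lambda$-strongly convex, the law proportional to $e^{-V}$ has Poincar\'e constant at most $1/\lambda$, and $\E e^{f-\E f}\le e^{\mathrm{Lip}(f)^2/(2\lambda)}$ under it. Poincar\'e constants are subadditive under convolution. Adding a function of oscillation $\iota$ to the potential multiplies the constant by at most $e^\iota$.
\item For a smooth probability density $e^{-V}$, put $\nabla^*u=\langle\nabla V,u\rangle-\operatorname{div}u$. Integration by parts gives
\begin{equation}\label{eq:bochner}
\E(\nabla^*u)^2=\E\big[\langle u,\nabla^2V\,u\rangle+\tr((\nabla u)^2)\big].
\end{equation}
The functions $\nabla^*\nabla\varphi$ with $\varphi\in C_c^\infty$ are dense in $L^2_0(e^{-V})$.
\item If $\Xi$ is a standard Gaussian matrix with $k$ columns and $T$ is fixed, Chevet's inequality and Gaussian concentration give
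\begin{equation}\label{eq:chevet}
\big\|\,\|T\Xi\|\,\big\|_q\le|T|+(\sqrt k+C\sqrt q)\|T\|.
\end{equation}
\end{itemize}

Our large parameter is
\[
n=N+M+d+d'+1/\epsilon .
\]
In the proofs we may enlarge $n$ so that it exceeds any given constant. Constants may depend on fixed exponents and orders of differentiation. They never depend on $n$, on the potential or on running indices.

For a random variable $Z\ge0$ and a number $A$ lying between two fixed powers of $n$, we write
\[
Z\prec A\quad\text{if}\quad\|Z\|_q\le C_{q,\omega}\,n^\omega A\ \text{ for all }q\ge1,\ \omega>0 .
\]
This relation is compatible with sums, products, averages and conditional expectations. We call $Z$ \emph{tame} if $Z\prec n^C$ for some $C$. A quantity is \emph{negligible} if it is $O(n^{-B})$ for every $B$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. For tame $Z$, the relation $Z\prec A$ holds if and only if $Z\le n^\omega A$ w.o.p.\ for every $\omega>0$. All sums below have at most $n^C$ terms, and all matrices have at most $n^C$ rows.

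\begin{lemma}\label{lem:chernoff}
Let $(Z_k)$ be positive semidefinite random matrices adapted to a filtration, and let $\bar Z_k$ be the conditional expectation of $Z_k$ given the preceding $\sigma$-algebra. If $\|Z_k\|\prec A$, then $\|\sum_kZ_k\|\prec A$ if and only if $\|\sum_k\bar Z_k\|\prec A$.
\end{lemma}

Rescaling $x$, we assume $m=1$ from now on. This changes neither $K$ nor $M$. Put $\bar M=6M$. We call a potential $U$ \emph{regular} if it is convex and $C^\infty$, the law $\pi\propto e^{-U}$ has Poincar\'e constant at most $2$, and
\begin{equation}\label{eq:regular}
\E_\pi e^{|\nabla U|^2/\bar M^2}\le2,\qquad\sup_x|\nabla^pU(x)|\le n^{C_p}\quad(p\ge2),
\end{equation}
with exponents $C_p$ depending only on $p$.

\begin{lemma}\label{lem:regular}
Under Assumption~\ref{ass:main}, convolving $F$ and $G$ with Gaussians of variance $n^{-C}$, for a large universal $C$, gives a regular potential that differs from $U$ by at most $n^{-10}$. Every regular potential satisfies $d\le2\bar M^2$.
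\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\section{Smoothing Along Random Directions}\label{sec:smooth}

Let $U$ be regular. Fix $\alpha\in(0,1)$, put $\vartheta=\lceil n^\alpha\rceil$, and let $r$ be an integer with $\vartheta\le r\le n$. Define
\begin{equation}\label{eq:param}
s=\frac1{\vartheta\bar M},\qquad b=\bar M\sqrt{\vartheta/r},\qquad\text{so that}\quad s\sqrt r\,b=\vartheta^{-1/2}.
\end{equation}
Let $Y_0\sim\pi$, $a_j\sim\mathcal N(0,1)$ and $\xi_j\sim\mathcal N(0,I_d)$ be independent, and set
\[
Y_j=Y_{j-1}+sa_j\xi_j,\qquad1\le j\le R=J\vartheta^2r,
\]
where $J$ is a fixed integer. Write $\Xi=(\xi_1,\dots,\xi_R)$, and let $e^{-W_j}$ be the density of $Y_j$ given $\Xi$. Each $W_j$ is convex. The aim of this section is to show that $W_R$ is smooth at the length scale $1/b$, up to powers of $\vartheta$.

We use an increasing and a decreasing family of $\sigma$-algebras,
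\[
\Gc_j=\sigma(Y_0,a_l,\xi_l:l\le j),\qquad\Fc_j=\sigma(\Xi,Y_j,a_l:l>j),
\]
and write $\E_j=\E[\,\cdot\mid\Fc_j]$. A \emph{field of level $j$} is a function on $\R^d$ that may depend on $\xi_1,\dots,\xi_j$. When no argument is shown, it is evaluated at $Y_j$.

For $i<j$, the law of $(a_{i+1},\dots,a_j)$ given $\Fc_j$ has density proportional to
\begin{equation}\label{eq:fiber}
\exp\Big(-\tfrac12|a|^2-W_i\big(Y_j-s\textstyle\sum_{i<l\le j}a_l\xi_l\big)\Big).
\end{equation}
We call it the \emph{fiber law}. It is $1$-strongly log-concave. The integral of \eqref{eq:fiber} is a constant multiple of $e^{-W_j(Y_j)}$. Differentiating its logarithm, with $H_j=\nabla^2W_j$, gives
\begin{equation}\label{eq:first}
\nabla W_j=\E_j\nabla W_i,\qquad0\preceq H_j=\E_jH_i-\Cov(\nabla W_i\mid\Fc_j),
\end{equation}
and in general
\begin{equation}\label{eq:cumulant}
\nabla^pW_j=\sum_{\mathcal P}(-1)^{|\mathcal P|+1}\,\kappa_j\big(\nabla^{|I|}W_i:I\in\mathcal P\big).
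\end{equation}
Here $\mathcal P$ runs over the partitions of the $p$ indices, and $\kappa_j$ is the joint cumulant given $\Fc_j$. By Jensen's inequality, $\E e^{|\nabla W_j|^2/\bar M^2}\le2$. Using \eqref{eq:cumulant} with $i=0$ and concentration of Lipschitz functions under the fiber law, we also get the crude bounds
\begin{equation}\label{eq:crude}
\sup_y|\nabla^pW_j(y)|\le(n+\|\Xi\|)^{C_p'}\qquad(p\ge2).
\end{equation}
In particular, all derivatives of $W_j$ at $Y_j$ are tame. These bounds also justify the differentiations and integrations by parts below.

The difficulty is that $H_R$ depends on $\Xi$, so its leading eigenvectors could avoid all the directions $\xi_j$. We therefore examine each direction at the moment it is added, when it is still independent of the current potential. We then add up the effects with matrix martingale estimates.

\subsection{The Effect of a Single Direction}

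\begin{lemma}\label{lem:line}
Let $\ell=\log n$, and let $\xi\sim\mathcal N(0,I_d)$ be independent of $\Gc_j$.
\begin{enumerate}
\item[(i)] If $f\ge0$ is a field of level $j$ with $f(Y_j)\prec A$, then $f(Y_j+st\xi)\prec A$ uniformly in $|t|\le\ell$.
\item[(ii)] W.o.p., the convex function $w(t)=W_j(Y_j+st\xi)-W_j(Y_j)$ satisfies $|w|\le1$ on $[-\ell,\ell]$ and $|w'|\le1$ on $[-\ell/2,\ell/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $g=st\langle\nabla W_j(Y_j),\xi\rangle$. Convexity gives $W_j(y-st\xi)\ge W_j(y)-st\langle\nabla W_j(y),\xi\rangle$. By a change of variables,
\[
\E\,\Psi(Y_j+st\xi,\xi)\le\E\big[\Psi(Y_j,\xi)e^g\big]
\]
for every $\Psi\ge0$, which may also depend on $\xi_1,\dots,\xi_j$. Integrating over $\xi$ shows that $\E e^{\lambda g}\le2$ for $0\le\lambda\le\vartheta/\ell$. Assertion (i) follows from the Cauchy--Schwarz inequality.

Next, $w(t)\le st\langle\nabla W_j(Y_j+st\xi),\xi\rangle$. Hence
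\[
\mathbb P(w(t)>1)\le\E[1_{g>1}e^g]\le2e^{1-\vartheta/\ell}.
\]
So $w(\pm\ell)\le1$ w.o.p. Since $w$ is convex with $w(0)=0$, this implies $|w|\le1$ on $[-\ell,\ell]$ and $|w'|\le4/\ell$ on $[-\ell/2,\ell/2]$.
\end{proof}

Let $\E'$ denote integration over independent variables $t\sim\mathrm{Unif}[-1,1]$ and $\xi\sim\mathcal N(0,I_d)$. Define the local average
\[
\Av_jT=\E'\big[3t^2\,T(Y_j+st\xi)\big].
\]
We also need a resampled copy of $Y_j$. Given $\Gc_{j+1}$, draw $a'$ from the fiber law of $a_{j+1}$ and put $Y_j'=Y_{j+1}-sa'\xi_{j+1}$. Then $a'$ is standard Gaussian, and $Y_j'$ has the same law as $Y_j$ given $\Xi$.

The next lemma is a square function estimate in the spirit of \cite{PX}.

\begin{lemma}\label{lem:average}
Let $j$ run over $k$ consecutive indices. Let $T_j$ be smooth matrix-valued fields of level $j$, of a common size, tame at $Y_j$, with first derivatives of polynomial growth. Put $D_j=T_j-\E_{j+1}T_j$ and $V_j=\E_{j+1}D_jD_j^*$. Assume that
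\begin{equation}\label{eq:hyp}
\|D_j\|\prec A,\qquad\Big\|\E_v\sum_{u\le j<v}D_jD_j^*\Big\|\prec A^2\quad\text{for all subintervals }[u,v).
\end{equation}
This holds in particular if $\|\sum_{u\le j<v}D_j\|\prec A$ for all subintervals. Then
\[
\Big\|\sum_jV_j\Big\|\prec A^2,\qquad
\Big\|\frac1k\sum_j\Av_j\nabla T_j\Big\|\prec\frac A{s\sqrt k},\qquad
\Big\|\frac1k\sum_j(\Av_jT_j-T_j)\Big\|\prec\frac A{\sqrt k}.
\]
\end{lemma}

\begin{proof}
The $D_j$ are reverse martingale differences, so the stated sufficient condition follows from their orthogonality.

For an interval $I$, put $Z_I=\sum_{j\in I}D_jD_j^*$. Fix $\omega>0$. We show by induction on $l$ that $\|Z_I\|\prec n^\omega A^2$ whenever $|I|\le\lceil n^\omega\rceil^l$. The case $l=0$ is assumed. For the step, split $I$ into at most $\lceil n^\omega\rceil$ intervals of the previous size, ordered from right to left. The corresponding sums are adapted to the reversed family $(\Fc_j)$. By \eqref{eq:hyp}, the sum of their conditional means has norm $\prec n^\omega A^2$. Lemma~\ref{lem:chernoff} completes the step. Only boundedly many steps are needed, and $\omega$ was arbitrary. Hence $\|\sum_jD_jD_j^*\|\prec A^2$.

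Lemma~\ref{lem:chernoff} now gives the bound on $\sum_jV_j$. The matrix $D_jD_j^*+V_j$ is $\Gc_{j+1}$-measurable. Applying the lemma once more, along $(\Gc_j)$, gives
\begin{equation}\label{eq:forward}
\Big\|\sum_j\E[D_jD_j^*+V_j\mid\Gc_j]\Big\|\prec A^2 .
\end{equation}

Observe that $D_jD_j^*+V_j$ is the conditional second moment of $T_j(Y_j')-T_j(Y_j)$ given $\Gc_{j+1}$. Moreover, $Y_j'=Y_j+s(a_{j+1}-a')\xi_{j+1}$. The conditional density of $a'$ relative to the standard Gaussian is $\exp(W_{j+1}(Y_{j+1})-W_j(Y_j'))$. Suppose that the event of Lemma~\ref{lem:line}(ii) holds with $\xi=\xi_{j+1}$, and that $|a_{j+1}|\le1$. Then $w(t)\ge tw'(0)$ yields
\[
e^{-W_{j+1}(Y_{j+1})}\le e^{3/2}e^{-W_j(Y_j)}.
\]
So the relative density is at least $e^{-5/2}$ when $|a_{j+1}-a'|\le1$. Consequently, on the event of Lemma~\ref{lem:line}(ii), the variable $a_{j+1}-a'$ has density at least a universal constant on $[-1,1]$, given $\Gc_j$ and $\xi_{j+1}$.

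Put $\Delta_j=T_j(Y_j+st\xi)-T_j(Y_j)$. It is tame by Lemma~\ref{lem:line}(i), so the exceptional event contributes negligibly. Therefore \eqref{eq:forward} implies $\|\sum_j\E'\Delta_j\Delta_j^*\|\prec A^2$.

The functions $\sqrt3\,t\,\xi^{(l)}$, where $\xi^{(l)}$ are the coordinates of $\xi$, are orthonormal under $\E'$. Gaussian integration by parts gives $\E'[\sqrt3\,t\,\xi^{(l)}\Delta_j]=(s/\sqrt3)\Av_j\partial_lT_j$. Also $\Av_jT_j-T_j=\E'[3t^2\Delta_j]$. The Bessel and Cauchy--Schwarz inequalities thus give
\[
(\Av_j\nabla T_j)(\Av_j\nabla T_j)^*\preceq\frac3{s^2}\E'\Delta_j\Delta_j^*,\qquad
(\Av_jT_j-T_j)(\Av_jT_j-T_j)^*\preceq\frac95\E'\Delta_j\Delta_j^* .
\]
We conclude with $\|\frac1k\sum_jB_j\|^2\le\|\frac1k\sum_jB_jB_j^*\|$, which holds for arbitrary matrices $B_j$.
\end{proof}

\subsection{The Hessian}

\begin{proposition}\label{prop:hess}
There is $J_1$, depending only on $\alpha$, such that $\|H_j\|\prec b^2$ for $j\ge J_1\vartheta^2r$.
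\end{proposition}

\begin{proof}
Suppose that $\|H_i\|\prec\beta$ with $\beta\ge b^2$. By \eqref{eq:first}, the same bound holds at all later indices. We improve it using the $k=\vartheta^2r$ indices starting at $i$.

First apply Lemma~\ref{lem:average} to the column vectors $T_j=\nabla W_j$, with $A=\sqrt\beta$. The second condition in \eqref{eq:hyp} holds because $\Cov(\nabla W_u\mid\Fc_v)\preceq\E_vH_u$. To check the first, write $\tau=a_{j+1}-a'$ and define $w$ with $\xi=\xi_{j+1}$. We have $|\tau|\le\ell/2$ w.o.p. Since $|Hz|^2\le\|H\|\langle z,Hz\rangle$ for $H\succeq0$, the Cauchy--Schwarz inequality then gives
\[
|\nabla W_j(Y_j')-\nabla W_j(Y_j)|^2\le|w'(\tau)-w'(0)|\int_{-\ell}^\ell\|H_j(Y_j+st\xi_{j+1})\|\,dt .
\]
The left side is tame, so by Lemma~\ref{lem:line} it is $\prec\beta$. Averaging over $a'$ shows $|D_j|\prec\sqrt\beta$. We obtain
\[
\Big\|\sum_jV_j\Big\|\prec\beta,\qquad\Big\|\frac1k\sum_j\Av_jH_j\Big\|\prec\frac{\sqrt\beta}{s\sqrt k},\qquad\text{where }V_j=\Cov(\nabla W_j\mid\Fc_{j+1}).
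\]

Next apply Lemma~\ref{lem:average} to $T_j=H_j$, with $A=\beta$. By \eqref{eq:first}, its differences are $H_j-H_{j+1}-V_j$, and their partial sums have norm $\prec\beta$. Hence $\|\frac1k\sum_j(\Av_jH_j-H_j)\|\prec\beta/\sqrt k$. Since $0\preceq H_{i+k}\preceq\E_{i+k}\frac1k\sum_jH_j$, we conclude that
\[
\|H_{i+k}\|\prec\frac{\sqrt\beta}{s\sqrt k}+\frac\beta{\sqrt k}\le\frac{2\beta}{\sqrt\vartheta}.
\]
We can therefore replace $\beta$ by $\max\{b^2,\beta/\sqrt\vartheta\}$. Starting from $\beta=n^C$, we reach $b^2$ after $O(1/\alpha)$ repetitions.
\end{proof}

\subsection{Higher Derivatives}

For tensors of order at least two, we use the norm
\[
\|T\|_{(r)}=\|T\|+|T|/\sqrt r .
\]
The next two lemmas bound the terms of \eqref{eq:cumulant} with one block and with several blocks, respectively. In both, $i\ge J_1\vartheta^2r$. Thus \eqref{eq:first} gives
\begin{equation}\label{eq:covgrad}
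\|\Cov(\nabla W_i\mid\Fc_j)\|\prec b^2\qquad(j\ge i).
\end{equation}

\begin{lemma}\label{lem:gain}
Let $T$ be $\nabla^qW_i$, $q\ge1$, arranged as a matrix with one row or with $d$ rows. If $\|T\|\prec A$ and $\|\nabla T\|\prec A'$, then
\[
\|\E_{i+r}\nabla T\|\prec\sqrt\vartheta\,bA+A'/\sqrt r .
\]
\end{lemma}

\begin{proof}
For $i\le j\le i+r$, define fields of level $j$ by $T_j=\E_jT$ and $S_j=\E_j\nabla T$. Differentiating the fiber law gives $\nabla T_j=S_j-C_j$, where $C_j$ has the blocks $\Cov(T,\partial_lW_i\mid\Fc_j)$. For every unit vector $u$,
\[
|u^*C_j|^2\le\|\Cov(\nabla W_i\mid\Fc_j)\|\;\E_j|u^*T|^2 .
\]
So $\|C_j\|\prec bA$, and $\|\Av_jC_j\|\prec bA$ by Lemma~\ref{lem:line}(i). Now write
\[
S_j=\Av_j\nabla T_j+\Av_jC_j-(\Av_jS_j-S_j)
\]
and average over $i\le j<i+r$. Both $(T_j)$ and $(S_j)$ are reverse martingales, so Lemma~\ref{lem:average} applies to them with $A$ and $A'$. The average therefore has norm $\prec A/(s\sqrt r)+bA+A'/\sqrt r$. Apply $\E_{i+r}$ and use \eqref{eq:param}.
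\end{proof}

\begin{lemma}\label{lem:cumulant}
Suppose that $\|\nabla^qW_i\|_{(r)}\prec A_q$ for $q\ge2$, and put $A_1=b$. For $j\ge i+r$, $k\ge1$ and $q_0,\dots,q_k\ge1$,
\[
\big\|\kappa_j(\nabla^{q_0}W_i,\dots,\nabla^{q_k}W_i)\big\|_{(r)}\prec A_{q_0}\prod_{l=1}^k\big(s\sqrt{j-i}\,A_{q_l+1}\big).
\]
Here the first index of the cumulant belongs to the first factor.
\end{lemma}

\begin{proof}
We iterate the Poincar\'e inequality, as is done in higher-order concentration \cite{AW}. Regard $f_l=\nabla^{q_l}W_i$ as a function of the fiber variable $a$. Let $\Lambda_l$ be the operator norm of its Jacobian. The vectors $\xi_{i+1},\dots,\xi_j$ are independent of $\Gc_i$, and $\nabla^{q_l+1}W_i$ is symmetric. Hence \eqref{eq:chevet} gives
\[
\Lambda_l\prec\lambda_l:=s\sqrt{j-i}\,A_{q_l+1}.
\]

For $I\subset\{1,\dots,k\}$, let the tensor $P_I$ be the Appell polynomial of $(f_l)_{l\in I}$. That is, $P_I$ is the mixed derivative in $(t_l)_{l\in I}$, at zero, of
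\[
e^{\sum_l\langle t_l,f_l\rangle}\big/\E_je^{\sum_l\langle t_l,f_l\rangle}.
\]
Then $P_\emptyset=1$ and $\E_jP_I=0$ for $I\ne\emptyset$. Up to the order of indices, $\nabla_aP_I=\sum_{l\in I}P_{I\setminus l}\otimes\nabla_af_l$. The cumulant in the statement equals $\E_j[(f_0-\E_jf_0)\otimes P_{\{1,\dots,k\}}]$.

Put $w_I=\sup_{|B|=1}(\E_j\langle B,P_I\rangle^2)^{1/2}$. If $|B|=1$, the partial contraction of $B$ with $P_{I\setminus l}$ has conditional $L^2$ norm at most $w_{I\setminus l}$. For any $\omega>0$, the Poincar\'e inequality on the fiber therefore gives
\[
w_I\le\sum_{l\in I}\Big(n^\omega\lambda_lw_{I\setminus l}+\big(\E_j\big[1_{\Lambda_l>n^\omega\lambda_l}\Lambda_l^2|P_{I\setminus l}|^2\big]\big)^{1/2}\Big).
\]
By tameness, all moments of the last term are negligible. Induction yields $w_I\prec\prod_{l\in I}\lambda_l$.

Let $I=\{1,\dots,k\}$. For every vector-valued $f$ we have $|\E_j[f\otimes P_I]|^2\le w_I^2\,\E_j|f|^2$. Taking $f=f_0-\E_jf_0$ bounds the Euclidean norm of the cumulant. Contracting the first index of this $f$ with a unit vector bounds the operator norm. For $q_0\ge2$, the resulting factor is $\prec A_{q_0}$. For $q_0=1$, it is $\prec b$ by \eqref{eq:covgrad} and $\bar M/\sqrt r\le b$.
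\end{proof}

\begin{theorem}\label{thm:smooth}
For every $p\ge2$ there are $c_p\ge0$, depending only on $p$, and $J_p$, depending only on $p$ and $\alpha$, with the following property. For every regular potential, every fixed $J\ge J_p$ and the parameters \eqref{eq:param},
\[
\|\nabla^qW_j(Y_j)\|_{(r)}\prec\vartheta^{c_p}b^q\qquad\text{for }2\le q\le p\text{ and }J_p\vartheta^2r\le j\le R .
\]
\end{theorem}

\begin{proof}
Let $p=2$. The operator norm is bounded by Proposition~\ref{prop:hess}. Suppose that $|H_i|\prec A'$, and apply Lemma~\ref{lem:gain} to $\nabla W_i$ arranged as a row. Since $0\preceq H_{i+r}\preceq\E_{i+r}H_i$,
\[
|H_{i+r}|\prec\sqrt\vartheta\,b\bar M+A'/\sqrt r=\sqrt r\,b^2+A'/\sqrt r .
\]
Starting from \eqref{eq:crude}, we obtain $\|H_j\|_{(r)}\prec b^2$ after $O(1/\alpha)$ repetitions. By \eqref{eq:first}, this bound persists.

Let $p\ge3$, assume the assertion for $p-1$, and put $c=(c_{p-1}+1)p$. Take $i\ge J_{p-1}\vartheta^2r$ and suppose that $\|\nabla^pW_i\|_{(r)}\prec xb^p$. Let $j\ge i+r$. We apply Lemma~\ref{lem:cumulant} to each term of \eqref{eq:cumulant} with at least two blocks, listing first the block that contains the first index. The bound involves $A_p$ only if this block is a singleton and there is exactly one other block. All other terms involve only $A_1,\dots,A_{p-1}$. Since $s\sqrt{j-i}\,b\le\sqrt{J\vartheta}$, we get
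\begin{equation}\label{eq:recursion}
\|\nabla^pW_j-\E_j\nabla^pW_i\|_{(r)}\prec\big(\vartheta^c+s\sqrt{j-i}\,b\,x\big)b^p .
\end{equation}
Now take $j=i+r$, and apply Lemma~\ref{lem:gain} to $\nabla^{p-1}W_i$ in both arrangements. Together with \eqref{eq:param} and $r\ge\vartheta$, this gives
\[
\|\nabla^pW_{i+r}\|_{(r)}\prec\big(\vartheta^c+x/\sqrt\vartheta\big)b^p .
\]
By \eqref{eq:crude}, we may start with $x$ equal to a fixed power of $n$. After a number of repetitions depending only on $p$ and $\alpha$, we reach an index $i$ where $x=\vartheta^c$ is admissible. For all $j\ge i+r$, inequality \eqref{eq:recursion} then gives the claim with $c_p=c+1$.
\end{proof}

Since $c_p$ does not depend on $\alpha$, we may first choose the order $p$ and then make $\vartheta^{c_p}$ an arbitrarily small power of $n$.

\section{Hamiltonian Sampling of the Smoothed Density}\label{sec:alg}

Let $U=F+G\circ K$ be regular, and write $W=W_R$. We assume $R\le d$, since otherwise it is cheaper to read $K$. Then $b\ge1$ by Lemma~\ref{lem:regular}. Suppose that $K\Xi$ has been computed. Given $y$ and $Ky$, the fiber law
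\begin{equation}\label{eq:nu}
\nu_y(a)\propto\exp\big(-\tfrac12|a|^2-F(y-s\Xi a)-G(Ky-s(K\Xi)a)\big)
\end{equation}
is known, and
\[
\nabla W(y)=\E_{\nu_y}\nabla F(y-s\Xi a)+K^*\,\E_{\nu_y}\nabla G(Ky-s(K\Xi)a).
\]
So one evaluation of $\nabla W$ costs two products.

We apply randomized Hamiltonian Monte Carlo \cite{BS} to $W$. Its flow $\dot y=v$, $\dot v=-\nabla W(y)$ preserves $\Pi=e^{-W}\otimes\mathcal N(0,I_d)$. The generator $\Lc=\langle v,\nabla_y\rangle-\langle\nabla W,\nabla_v\rangle$ is skew-adjoint on $L^2(\Pi)$. Fix $\gamma\in(0,1/4)$ and put $\delta=n^{-2\gamma}/b$. A noise level $\sigma\le\delta/10$ will be chosen below to absorb the integration error.

\begin{algo}\label{algo}
Draw $\Xi$ and compute $K\Xi$ once. One transition from $x$ is as follows.
\begin{enumerate}
\item Draw $a\sim\mathcal N(0,I_R)$ and $v\sim\mathcal N(0,I_d)$. Set $y=x+s\Xi a$.
\item Let $k$ be the sum of $\lceil10\log_2n\rceil$ independent geometric variables on $\{0,1,\dots\}$ with success probability $\delta/500$. If $k>n^{3\gamma}b$, return $x$.
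\item Repeat $k$ times:
\begin{enumerate}
\item follow the flow for an exponential time of mean $\delta$, using the integrator of Lemma~\ref{lem:integrator};
\item add $\mathcal N(0,\sigma^2I_{2d})$ noise to $(y,v)$;
\item with probability $\delta$, redraw $v\sim\mathcal N(0,I_d)$.
\end{enumerate}
\item Draw $a\sim\nu_y$ and return $y-s\Xi a$.
\end{enumerate}
\end{algo}

\subsection{Convergence of the Ideal Chain}

Let $P$ be the ideal version of steps (a)--(c). In it, the flow is exact and the Gaussian perturbation is subject to a Metropolis test for $\Pi$. Then $P$ preserves $\Pi$. The following proof uses the test function of $L^2$ hypocoercivity \cite{DMS,EL} to bound the smallest singular value of $I-P$; compare \cite{Cha}.

\begin{lemma}\label{lem:mixing}
Fix $\Xi$ with $s\|\Xi\|\le1$, and let $\lambda=\delta/500$. The operator $\bar P=\sum_{k\ge0}\lambda(1-\lambda)^kP^k$ has norm at most $1/2$ on $L^2_0(\Pi)$.
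\end{lemma}

\begin{proof}
All norms and inner products are those of $L^2(\Pi)$. The density $e^{-W}$ has Poincar\'e constant at most $2+s^2\|\Xi\|^2\le3$. Let $g\in L^2_0$ have norm one. Let $g_0$ be its average over $v$, and put $g_1=g-g_0$. With $Q$ the Metropolis operator, set
\[
u=g-\delta g_1,\qquad z=(I-\delta\Lc)^{-1}Qu=Pg,\qquad\eta=\|g-z\|_2 .
\]
From $1-2\eta\le\|z\|_2^2\le\|u\|_2^2\le1-\delta\|g_1\|_2^2$ we get $\|g_1\|_2^2\le2\eta/\delta$.

We claim that $\eta\ge\delta/100$. By density, we may assume $g_0=\nabla^*\nabla\varphi$ with $\varphi\in C_c^\infty$. The Poincar\'e inequality and \eqref{eq:bochner} give $\E|\nabla\varphi|^2\le3$ and $\E|\nabla^2\varphi|^2\le1$. For $\psi=\langle v,\nabla\varphi\rangle$ we have
\[
\Lc\psi=-g_0+\big(\langle v,\nabla^2\varphi\,v\rangle-\Delta\varphi\big).
\]
The bracket has mean zero in $v$ and norm at most $\sqrt2$. Thus $\|\psi\|_2\le\sqrt3$, $\|\Lc\psi\|_2\le\sqrt3$ and $\|\nabla\psi\|_2\le2$.

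For standard Gaussian $\zeta\in\R^{2d}$,
\[
\|\psi-Q\psi\|_2^2\le\E\int\min\{\Pi(x),\Pi(x+\sigma\zeta)\}\,|\psi(x+\sigma\zeta)-\psi(x)|^2dx\le\sigma^2\|\nabla\psi\|_2^2 .
\]
The last step integrates $\nabla\psi$ along the segment and uses that, by log-concavity, the minimum is at most the density at each point of the segment.

Pair the identity $\delta\Lc z=(z-g)+\delta g_1+(u-Qu)$ with $\psi$. Since $Q$ is self-adjoint and $\Lc$ is skew-adjoint, this gives
\[
1-\|g_1\|_2^2-\sqrt2\|g_1\|_2-\sqrt3\,\eta\le-\langle z,\Lc\psi\rangle\le\sqrt3\,\eta/\delta+\sqrt3\|g_1\|_2+2\sigma/\delta .
\]
If $\eta\le\delta/100$, the left side exceeds $0.7$ and the right side is below $0.5$. This proves the claim.

Finally, for $f\in L_0^2$, the function $g=\bar Pf$ satisfies $(1-\lambda)(g-Pg)=\lambda(f-g)$. Hence
\[
\|g\|_2\le\frac{200\lambda}{\delta(1-\lambda)}\|f\|_2\le\frac12\|f\|_2 .\qedhere
\]
\end{proof}

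\subsection{Simulation of the Flow}

In this subsection, probabilities and norms refer to the joint law of $\Xi$ and $(y,v)\sim\Pi$.

\begin{lemma}\label{lem:time}
For every $p\ge1$ there is $c_p'$, depending only on $p$, such that $\|\Lc^p\nabla W\|_2\le C\vartheta^{c_p'}\bar Mb^p$ whenever $J\ge J_{2p+1}$.
\end{lemma}

\begin{proof}
For a vector-valued function $f$, put
\[
\mathcal S_k(f)=\sum_{i+j\le k}b^{-i}\|\nabla_y^i\nabla_v^jf\|_2 .
\]
We only use $f=\Lc^q\nabla W$. All derivatives of these functions are polynomials in $v$ and the derivatives of $W$, and hence tame. Let $c=c_{2p+1}+1$. By Theorem~\ref{thm:smooth}, w.o.p.\ $\|\nabla^lW\|\le\vartheta^cb^l$ for $2\le l\le2p+1$. The exceptional event adds only negligible terms below.

We have $\Lc=\nabla_v^*\nabla_y-\nabla_y^*\nabla_v$. Applying \eqref{eq:bochner} to each component of $f$ gives
\[
\|\Lc f\|_2\le\|\nabla_yf\|_2+2\|\nabla_y\nabla_vf\|_2+\big\|\,\|\nabla^2W\|^{1/2}\,|\nabla_vf|\,\big\|_2 .
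\]
The same inequality holds for derivatives of $f$.

The commutator $\nabla_y^i\nabla_v^j\Lc f-\Lc\nabla_y^i\nabla_v^jf$ is a sum of boundedly many terms of two kinds. Those of the first kind are index permutations of $\nabla_y^{i+1}\nabla_v^{j-1}f$. Those of the second kind contract a single index of $\nabla^{l+1}W$ with one of $\nabla_y^{i-l}\nabla_v^{j+1}f$, for $1\le l\le i$. Their Euclidean norm is at most $\|\nabla^{l+1}W\|\,|\nabla_y^{i-l}\nabla_v^{j+1}f|$. Hence, up to a negligible term,
\[
\mathcal S_k(\Lc f)\le C\vartheta^cb\,\mathcal S_{k+2}(f)\qquad(k\le2p-2).
\]
Theorem~\ref{thm:smooth} also gives $\mathcal S_{2p}(\nabla W)\le C\vartheta^c\sqrt r\,b=C\vartheta^{c+1/2}\bar M$. Iterating $p$ times proves the lemma.
\end{proof}

Along a stationary trajectory, the force is therefore close to a polynomial in time on intervals of length almost $1/b$. Polynomial collocation, as in \cite{LSV}, then gives the next lemma. Its proof is in Appendix~\ref{app}.

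\begin{lemma}\label{lem:integrator}
For every $B>0$, one can choose $\alpha\in(0,\gamma]$ and $J$, depending only on $B$ and $\gamma$, so that the following holds. For each $0\le t\le n^{-\gamma}/b$, the time-$t$ flow from $(y,v)\sim\Pi$ can be computed to within $n^{-B}$, except with probability $n^{-B}$, from $C\log n$ evaluations of $\nabla W$.
\end{lemma}

\begin{proposition}\label{prop:transition}
One can choose $\sigma$, and $\alpha\le\gamma$ and $J$ depending only on $\gamma$, such that the following holds for large $n$. The transition kernel $\widehat\Kc$ of Algorithm~\ref{algo} uses at most $n^{4\gamma}b$ products. There is a $\Xi$-dependent kernel $\Kc$ that preserves $\pi$, has norm at most $n^{-10}$ on $L^2_0(\pi)$, and satisfies
\[
\E_\Xi\int\TV\big(\widehat\Kc(x,\cdot),\Kc(x,\cdot)\big)\,\pi(dx)\le n^{-20}.
\]
\end{proposition}

\begin{proof}
The number of products follows from the cap on $k$ and Lemma~\ref{lem:integrator}. Since $R\le d\le2\bar M^2$, we have $s\|\Xi\|\le1$ w.o.p. Off this event, set $\Kc(x,\cdot)=\pi$. On it, let $\Kc$ be Algorithm~\ref{algo} without the cap and with $P$ in place of (a)--(c). Step 1 maps $\pi$ to $\Pi$, and step 4 maps $\Pi$ to $\pi$. So $\Kc$ preserves $\pi$, and its norm is bounded by Lemma~\ref{lem:mixing}.

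Start both versions from $x\sim\pi$, with the same $k$ and the same flight times. W.o.p.\ the cap is not reached and all flight times are at most $n^{-\gamma}/b$. The ideal chain has law $\Pi$ before each flight. By \eqref{eq:crude} and the moment bound on $\nabla W$, each Metropolis test rejects with probability at most $\sigma n^{C_0}$, where $C_0\ge1$ is universal.

Choose $\sigma=n^{-C_0-30}$, and apply Lemma~\ref{lem:integrator} with $B=C_0+60$. Two Gaussians with covariance $\sigma^2I$ and means at distance at most $n^{-B}$ can be coupled to agree except with probability $n^{-30}$. Thus the two versions first separate at any given flight with probability at most $3n^{-30}$. There are at most $n^2$ flights, and a union bound finishes the proof.
\end{proof}

\subsection{Complexity Bounds}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:main} hold. Let $\gamma>0$, $N\ge1$, $\epsilon\in(0,1/2)$ and $n=N+M+d+d'+1/\epsilon$. Given $X_0\sim\mu$ with $\chi^2(\mu|\pi)\le1/\epsilon$, one can produce an $\epsilon$-sample $(X_1,\dots,X_N)$ with at most
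\[
\min\big\{d,\;C_\gamma n^\gamma(NM)^{2/3}\big\}
\]
products, where $C_\gamma$ depends only on $\gamma$. If $\mu=\pi$, then $(X_0,\dots,X_N)$ is an $\epsilon$-sample as well.
\end{theorem}

\begin{proof}
With $d$ products we can read $K$ and draw exact independent samples. It remains to achieve the second bound. It suffices to do so for $\gamma<1/4$ and with $n^{C\gamma}$ in place of $n^\gamma$.

Take $r=\max\{\vartheta,\lceil(NM)^{2/3}\rceil\}$. If $R>d$, read $K$. Otherwise, mollify as in Lemma~\ref{lem:regular}, call the new target $\tilde\pi$, and run $N$ transitions of Algorithm~\ref{algo} with the same $\Xi$. The number of products is at most
\[
J\vartheta^2r+Nn^{4\gamma}\bar M\sqrt{\vartheta/r}\le C_\gamma n^{5\gamma}(NM)^{2/3}.
\]

From $X_0\sim\tilde\pi$, Proposition~\ref{prop:transition} couples this chain with the $\Kc$-chain, except with probability $Nn^{-20}$. We have $1+\chi^2(\mu|\tilde\pi)\le3n$. By the Cauchy--Schwarz inequality, the coupling started from $\mu$ fails with probability at most $(3nNn^{-20})^{1/2}$. Moreover, $\TV(\mu\Kc,\tilde\pi)\le\sqrt{3n}\,n^{-10}$ for every $\Xi$. Hence $(X_1,\dots,X_N)$ is within $O(n^{-9})$ in total variation of a stationary $\Kc$-chain. If $\mu=\pi$, the same holds with $X_0$ included.

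Given $\Xi$, the stationary chain has marginals $\tilde\pi$ and correlations at most $n^{-10|i-j|}$. The marginals do not depend on $\Xi$, so both properties survive averaging over $\Xi$. Finally, pass each member independently through the kernel of a maximal coupling from $\tilde\pi$ to $\pi$. This does not increase maximal correlations, and it changes the sequence with probability $O(n^{-9})$. Definition~\ref{def:sample} is therefore satisfied.
\end{proof}

A warm start can be obtained by the cooling schedule of \cite{LV}. The same directions $\Xi$ serve at all temperatures.

\begin{corollary}\label{cor:cold}
In the setting of Theorem~\ref{thm:upper}, suppose that $F$ is $m$-strongly convex. Without any initial sample, one can produce an $\epsilon$-sample $(X_1,\dots,X_N)$ with at most
\[
\min\big\{d,\;C_\gamma n^\gamma((N+\sqrt d)M)^{2/3}\big\}
\]
products.
\end{corollary}

\begin{proof}
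Mollification preserves strong convexity, so we work with the mollified potential. Let $\pi_\tau\propto e^{-\tau U}$ for $\tau_0\le\tau\le1$, where $\tau_0=(1+M^2)^{-1}$. The rescaled potential $\tau U(\cdot/\sqrt\tau)$ has the form \eqref{eq:target} with the same $K$. It is $1$-strongly convex, with constants $L_{\nabla F}$ and $\sqrt\tau L$. By the proof of Lemma~\ref{lem:regular}, it is regular with the same $\bar M$.

Draw the initial point from $\mu\propto e^{-\tau_0F}$, which costs no products. Concentration under $\mu$ gives
\[
1+\chi^2(\mu|\pi_{\tau_0})=\E_\mu e^{\tau_0G\circ K}\,\E_\mu e^{-\tau_0G\circ K}\le e^{\tau_0L^2}\le3 .
\]
Let $Z(\tau)=\int e^{-\tau U}$. By Pr\'ekopa's theorem, $\tau^dZ(\tau)=\int e^{-\tau U(x/\tau)}dx$ is log-concave in $\tau$. So for $0\le t\le1/(2\sqrt d)$,
\[
1+\chi^2(\pi_\tau|\pi_{(1+t)\tau})=\frac{Z((1-t)\tau)\,Z((1+t)\tau)}{Z(\tau)^2}\le(1-t^2)^{-d}\le3 .
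\]
Increase $\tau$ from $\tau_0$ to $1$ in $O(\sqrt d\log n)$ such stages, with one transition at each stage in the rescaled coordinates.

Suppose that the input to a stage has exactly the law of the previous target (or $\mu$, at the first stage) and is independent of $\Xi$. By Proposition~\ref{prop:transition} and the Cauchy--Schwarz inequality, the law of the output given $\Xi$ is then within $O(n^{-10})$ of the current target, on average over $\Xi$. These errors add. So the last point is, up to total variation $O(n^{-9})$, a draw from $\pi_1$ that is independent of $\Xi$. Continue as in Theorem~\ref{thm:upper}, using $r=\max\{\vartheta,\lceil((N+\sqrt d)M)^{2/3}\rceil\}$ throughout.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In our hard instances, the samples lie close to the kernel of $K$. We first show that, on average, adaptive products locate the kernel of a Gaussian matrix no faster than random ones, up to a constant.

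\begin{lemma}\label{lem:kernel}
Let $\Gamma$ be a random $(\bar d-k)\times\bar d$ matrix of full rank, and let $X_0\ne0$ be a random vector. Assume that, given $X_0$ and $\Gamma X_0$, the restriction of $\Gamma$ to $X_0^\perp$ is standard Gaussian. An algorithm receives $X_0$ and $\Gamma X_0$ and makes $q$ products with $\Gamma$ or $\Gamma^*$, where $2q+2<\bar d$. Let $V$ be the span of $X_0$ and all vectors multiplied by $\Gamma$. With $P_0$ and $P_V$ the orthogonal projections onto $\ker\Gamma$ and $V$,
\[
\E\big(\tr(P_0P_V)-1\big)_+\le\frac{kq}{\bar d-2q-2}.
\]
\end{lemma}

\begin{proof}
Fix the internal randomness of the algorithm and consider any stage. Let $V$ denote the current span, and let $V'$ be the span of the vectors multiplied by $\Gamma^*$ so far. Each product reveals linear functionals of $\Gamma$ that are chosen from the past. By induction, the block of $\Gamma$ mapping $V^\perp$ to $V'^\perp$ is standard Gaussian given the past.

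Put $S=V'+\Gamma V$, which is known and has dimension at most $q+1$. The map $P_{S^\perp}\Gamma$ vanishes on $V$. On $V^\perp$ it is conditionally standard Gaussian and independent of $P_S\Gamma$. Condition also on $P_S\Gamma$, and put $E=P_{V^\perp}\ker(P_S\Gamma)$. Then $\dim E\ge\bar d-2q-2$, and
\[
E_0:=P_{V^\perp}\ker\Gamma=\{x\in E:P_{S^\perp}\Gamma x=0\}.
\]
The subspace $E_0$ has dimension at most $k$, and its conditional law is invariant under rotations of $E$.

Suppose that the next product enlarges $V$ by the unit vector $v\perp V$, which is determined by the past. For a unit vector $x\in\ker\Gamma$, we have $\langle v,x\rangle=\langle v,P_{V^\perp}x\rangle\le|P_{E_0}v|$. Hence $|P_0v|^2\le|P_{E_0}v|^2$, and the conditional mean of the right side is at most $k/\dim E$. Sum over the products. The direction of $X_0$ contributes at most $1$ to the trace.
\end{proof}

\begin{theorem}\label{thm:lower}
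There are universal constants $c,d_0>0$ with the following property. Let $d'\ge d\ge d_0$, $M^2\ge2d$, $N\ge1$ and $\epsilon=10^{-5}$. Take $F(x)=|x|^2/2$. There is a weighted $\ell^1$ penalty $G$ with Lipschitz constant at most $L=\sqrt{M^2-d}$ such that the following holds. Any algorithm that, for every $\|K\|\le1$, extends a given $X_0\sim\pi$ to an $\epsilon$-sample $(X_0,\dots,X_N)$ needs at least
\[
c\min\{d,(NM)^{2/3}\}
\]
products. The same bound holds for producing an $\epsilon$-sample $(X_1,\dots,X_N)$ without $X_0$.
\end{theorem}

\begin{proof}
The last assertion follows from the first by ignoring $X_0$. Note that $L\ge M/\sqrt2$ and $L^2\ge d$. By discarding samples, we may assume $N\le c_0d$ for a small universal $c_0$. This changes the claimed bound only by a constant factor. Put
\[
\bar d=\big\lfloor\min\{d,(NL)^{2/3}\}\big\rfloor,\qquad k=10^5N .
\]
Since $(NL)^{2/3}\ge N(d/N)^{1/3}$, we have $\bar d\ge10^6N$ when $c_0$ is small.

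\emph{The instance.} Let $G(z)=L\bar d^{-1/2}\sum_{i\le\bar d-k}|z_i|$. Let $K$ be $\Gamma/(60\sqrt{\bar d})$ padded with zeros, where $\Gamma$ has size $(\bar d-k)\times\bar d$. The last $d-\bar d$ coordinates are independent standard Gaussians under $\pi$, and we drop them. With $\lambda=L/(60\bar d)$, give $(\Gamma,X_0)$ the joint density proportional to
\[
\exp\Big(-\tfrac12|\Gamma|^2-\tfrac12|x|^2-\lambda\textstyle\sum_i|(\Gamma x)_i|\Big).
\]
Given $\Gamma$, the vector $X_0$ has the target law. The hypotheses of Lemma~\ref{lem:kernel} hold. Given $X_0$, the entries of $\Gamma X_0/|X_0|$ have second moment at most $1$. Therefore $\E\|\Gamma\|\le3\sqrt{\bar d}$, and $\|K\|\le1$ with probability at least $0.95$.

Under the target, $P_0X_0$ is standard Gaussian on the kernel. We next bound the remaining component. Integrating out $\Gamma$ shows that $t=|X_0|$ has density proportional to
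\[
t^{k-1}e^{-t^2/2}h(\lambda t)^{\bar d-k},\qquad h(u)=\int_0^\infty e^{-w-w^2/(2u^2)}dw .
\]
The function $h$ is increasing, so comparison with the $\chi_k$ law gives $\E t^{-2}\le1/(k-2)$. Comparison with the exponential law gives $uh'(u)/h(u)\le2/u^2$. Integration by parts then yields
\[
\E t^2\le k+\frac{2\bar d}{\lambda^2(k-2)}.
\]
Since $\E|P_0X_0|^2=k$ and $\bar d^3\le N^2L^2$,
\begin{equation}\label{eq:offkernel}
\E|X_0-P_0X_0|^2\le\frac{7200\,\bar d^3}{L^2(k-2)}\le10^{-6}k .
\end{equation}

\emph{The samples span a large part of the kernel.} Given $\Gamma$, let $(X_0,\dots,X_N)$ be the comparison sequence of Definition~\ref{def:sample}. If $\|K\|>1$, take independent draws. Let $X$ be the matrix with columns $X_i/\sqrt k$, and put $Z=P_0X$. Apply the covariance bound to products of two kernel coordinates. For $i\ne j$, this gives
\[
\E\langle P_0X_i,P_0X_j\rangle^2\le k+2k^2\epsilon^{|i-j|}.
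\]
Consequently,
\[
\E|Z^*Z-I|^2\le(N+1)\Big(\frac{N+2}k+8\epsilon\Big)\le1.1\cdot10^{-4}(N+1).
\]
By Markov's inequality and \eqref{eq:offkernel}, with probability at least $0.9$,
\[
|Z^*Z-I|\le\sqrt{N+1}/20\qquad\text{and}\qquad|X-Z|^2\le(N+1)/20 .
\]
The actual output of the algorithm therefore satisfies these two inequalities with probability at least $1/2$. They imply that the nuclear norm of $Z$ is at least $0.95(N+1)$ and that $|X|^2\le1.1(N+1)$.

Suppose that the algorithm uses $q_0$ products. Let it also multiply its $N$ outputs by $\Gamma$, so that $q=q_0+N$ and $Z=P_0P_VX$. The nuclear norm of $Z$ is at most $|P_0P_V|\,|X|$. Hence, with probability at least $1/2$,
\[
\tr(P_0P_V)=|P_0P_V|^2\ge0.8(N+1)\ge1+N/2 .
\]
By Lemma~\ref{lem:kernel}, either $2q+2\ge\bar d$ or $N/4\le kq/(\bar d-2q-2)$. In both cases $q\ge2\cdot10^{-6}\bar d$, so $q_0\ge10^{-6}\bar d$.
\end{proof}

Algorithm~\ref{algo} uses the whole vector $Ky$. The schemes of \cite{HHP} use $K$ only through $K^*\theta(Kx)$, for a selection $\theta$ of $\partial G$. The string-guessing argument of \cite{BGP} shows that this difference matters.

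\begin{proposition}\label{prop:first}
Let $d,d',M,N,\epsilon,F,L$ be as in Theorem~\ref{thm:lower}. There are a convex $L$-Lipschitz $G$ and a selection $\theta$ of $\partial G$ with the following property. An algorithm that has no initial sample, sees $K$ only through $x\mapsto(G(Kx),K^*\theta(Kx))$, and produces an $\epsilon$-sample of length $N$ for every $\|K\|\le1$ needs at least $c\min\{d,M\sqrt N\}$ evaluations.
\end{proposition}

\begin{proof}
Let $k=\lfloor\min\{d,L\sqrt N/7\}\rfloor$ and $G(z)=L\max_{i\le k}z_i$. Let $\theta$ select the smallest maximizing index. Let $K$ be diagonal, with independent uniform signs $\varsigma_1,\dots,\varsigma_k$ followed by zeros.

To answer a query $x$, inspect the signs in order of decreasing $|x_i|$, breaking ties by index, until $\varsigma_ix_i\ge0$ or no signs remain. Each newly inspected sign stops the search with probability at least $1/2$. So $q$ queries reveal at most $2q$ signs on average. Any guess of the signs then has an expected error fraction of at least $1/2-q/k$.

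Under $\pi$, integration by parts and symmetry give $\E[\varsigma_ix_i]=-L/k$, and $\Var(x_i)\le1$. Guess that $\varsigma_i$ is opposite in sign to the $i$th coordinate of the sample mean. By Chebyshev's inequality, the guess is wrong with probability at most $3k^2/(NL^2)+\epsilon\le1/4$. Hence $q\ge k/4$.
\end{proof}

For example, take $d'=d$, $M^2=2d$ and $N=\lceil\sqrt d\rceil$, with no warm start. Every value-and-subgradient method needs $\Omega(d^{3/4})$ evaluations, whereas the optimal number of products is $d^{2/3+o(1)}$.

\section{Conclusion and Future Work}\label{sec:concl}

When $F$ and $G$ are known and only products with $K$ and $K^*$ are counted, the worst-case cost of $N$ decorrelated samples from a warm start is $\min\{d,(NM)^{2/3}\}$, up to a subpolynomial factor, for $M^2\ge2d$ and $d'\ge d$. For strongly convex $F$ and $N\ge\sqrt d$, the same holds without a warm start. Separate access to $G$ and $K$ can thus give a polynomial gain over all subgradient methods, and Theorem~\ref{thm:lower} limits the gain of any primal-dual sampler.

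\paragraph{Future Work.}
For one sample without a warm start, our bounds leave a gap between $M^{2/3}$ and $(\sqrt d\,M)^{2/3}$. It is also open whether the fiber integrals can be replaced by a few proximal steps on $G$, which would be needed for a practical method, and whether the factor $n^\gamma$ can be made polylogarithmic.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:chernoff}]
We use the following consequence of Lieb's concavity theorem \cite{Tropp}. For adapted bounded symmetric matrices $X_k$,
\[
\E\tr\exp\Big(\sum_kX_k-\sum_k\log\E[e^{X_k}\mid\text{past}]\Big)\le\tr I .
\]
Suppose first that $0\preceq Z_k\preceq I$. Then
\[
\log\E[e^{Z_k}\mid\text{past}]\preceq2\bar Z_k,\qquad\log\E[e^{-Z_k}\mid\text{past}]\preceq-\bar Z_k/2 .
\]
By Markov's inequality, for each $\omega>0$ we have w.o.p.
\[
\sum_kZ_k\preceq2\sum_k\bar Z_k+n^\omega I,\qquad\sum_k\bar Z_k\preceq2\sum_kZ_k+2n^\omega I .
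\]
In general, apply this to $(n^\omega A)^{-1}Z_k1_{\|Z_k\|\le n^\omega A}$. The discarded parts and their conditional means have negligible moments of every order, and both sums are tame.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Convolution with a Gaussian of variance $\eta^2$ preserves convexity and the Lipschitz constants. It changes $U$ by at most $L\eta(\sqrt d+\sqrt{d'})+L_{\nabla F}\eta^2d/2$. This is at most $n^{-10}$ when $\eta$ is a sufficiently negative fixed power of $n$. The Poincar\'e constant is then at most $2$. Differentiating the Gaussian kernels gives the second part of \eqref{eq:regular}.

Now let $U$ be the mollified potential, with minimizer $x_*$, shifted so that $U(x_*)=0$. Optimality gives $|\nabla F_1(x_*)|\le L$. Convexity of $U-F_1$ and smoothness of $F_1$ give $|\nabla F_1(x)-\nabla F_1(x_*)|^2\le2L_{\nabla F}U(x)$. Thus
\[
|\nabla U|^2\le8L^2+4L_{\nabla F}U,\qquad\text{and so}\qquad\frac{|\nabla U|^2}{\bar M^2}\le\frac14+\frac U{8d}.
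\]
Since $U((x+x_*)/2)\le U(x)/2$, a change of variables gives $\E_\pi e^{U/2}\le2^d$. By Jensen's inequality, $\E_\pi e^{|\nabla U|^2/\bar M^2}\le(2e)^{1/4}\le2$.

Finally, for any regular potential, $d=\E_\pi\langle\nabla U,x-\E_\pi x\rangle\le\bar M\sqrt{2d}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:integrator}]
By \eqref{eq:crude}, we may enlarge $B$ so that $\sup|\nabla^3W|\le n^B$ w.o.p. Choose an integer $p$ with $\gamma p\ge2B+5$. Then choose $\alpha\le\gamma$ so small that $\vartheta^{c_{p+1}'}\le n$ for large $n$, and take $J=J_{2p+3}$.

Let $y_u$ be the exact trajectory and $f(u)=\nabla W(y_u)$. Let $e_*$ be the maximal error on $[0,t]$ of the degree-$p$ Taylor polynomial of $f$ at zero. By stationarity and Lemma~\ref{lem:time},
\[
\E e_*\le t^{p+1}\|\Lc^{p+1}\nabla W\|_2\le n^{-2B-2}.
\]
So $e_*\le n^{-B-1}$, except with probability $n^{-B-1}$.

The Hessian is controlled only near the exact trajectory. To stay near it, we build the approximation on intervals of doubling length. Put $t_i=2^{i-i_*}t$ for $0\le i\le i_*$, and let $f_0$ be the constant polynomial $f(0)$. Given $f_i$, define
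\[
\hat y_i(u)=y+uv-\int_0^u(u-u')f_i(u')\,du' .
\]
Let $f_{i+1}$ be the polynomial of degree at most $p$ that interpolates $\nabla W(\hat y_i(u))$ at $p+1$ equally spaced nodes of $[0,t_{i+1}]$. The output is $(\hat y_{i_*}(t),\hat y_{i_*}'(t))$. This takes $(p+1)i_*+1$ gradient evaluations.

Put $e_i=\max_{[0,t_i]}|f_i-f|$. We have $\E e_0\le t_0\|\Lc\nabla W\|_2$. For $i_*=\lceil C\log n\rceil$, it follows that $e_0\le n^{-B-1}$, except with probability $n^{-B-1}$. The nodes are deterministic. By stationarity and Proposition~\ref{prop:hess}, w.o.p.\ $\|\nabla^2W(y_u)\|\le n^\gamma b^2$ at all of them.

On polynomials of degree at most $p$, the supremum norm on $[0,2t_i]$ is at most $C_p$ times that on $[0,t_i]$. Comparing $f_i$ with the Taylor polynomial gives
\[
\max_{u\le t_{i+1}}|\hat y_i(u)-y_u|\le C_pt^2(e_i+e_*).
\]
As long as $e_i=O(n^{-B-1})$, the bound on $\nabla^3W$ shows that $\|\nabla^2W\|\le2n^\gamma b^2$ on the segment from $y_u$ to $\hat y_i(u)$, for every node $u$. Interpolation has norm at most $C_p$, and $t^2b^2\le n^{-2\gamma}$. Therefore
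\[
e_{i+1}\le C_pe_*+C_pn^{-\gamma}(e_i+e_*).
\]
For large $n$, induction gives $e_i\le C_p'n^{-B-1}$ for all $i$. Since $t\le1$, the errors in position and velocity together are at most $n^{-B}$.
\end{proof}

\end{document}
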